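\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\HH}{\mathfrak H}
\newcommand{\KK}{\mathfrak K}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\pt}{\partial}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dH}{d_{\mathrm H}}

\title[Sharp Gaussian limit of heat kernels on $SO(N)$]{A sharp criterion for the Gaussian limit of the heat kernel measures on the orthogonal groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

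\begin{abstract}
We determine which sets of entries of Brownian motion on $SO(N)$, started at the identity and observed at a fixed time $t$, are close to their Gaussian limit in total variation. Regard the set as the edges of a graph with adjacency matrix $S$. Up to constants depending only on $t$, the distance is the minimum of $1$ and $(\tr S^3/N+\tr S^4/N^2)^{1/2}$. For Haar measure the same holds without the first term. In both cases, suitably placed sets of $o(N^{3/2})$ entries are asymptotically Gaussian, and no larger sets of entries are. An upper bound is also proved for every linear projection.
\end{abstract}

\maketitle

\section{Introduction and Statement of the Main Theorem}

\subsection{Introduction}
A fixed number of coordinates of a uniform point on $S^{N-1}(\sqrt N)$ become independent standard Gaussians as $N\to\infty$. Diaconis and Freedman \cite{DF} showed that $o(N)$ coordinates can be approximated in this way in total variation. Since the point is a rescaled column of a Haar orthogonal matrix, one is led to a question of Diaconis: how many entries of the matrix are approximately Gaussian? For rectangular blocks, the work of Diaconis, Eaton and Lauritzen \cite{DEL} and of Jiang \cite{Jiang} was completed by Jiang and Ma \cite{JM} and by Stewart \cite{Stewart}:

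\begin{thm}[\cite{JM,Stewart}]\label{thm:known}
Let $O$ be a Haar distributed $N\times N$ orthogonal matrix. The total variation distance between a $p\times q$ block of $\sqrt N\,O$ and a matrix of independent standard Gaussians tends to zero if and only if $pq=o(N)$.
\end{thm}

The proofs use the explicit density of a block, which is not available for other sets of entries. For an arbitrary projection of rank $k$, Chatterjee and Meckes \cite{CM} obtained an error of order $k/N$ in the Wasserstein distance. Both results stop at $o(N)$ coordinates.

\medskip

Haar measure is the large-time limit of the heat kernel measures, so the question can also be asked at a finite time $t$. Doan and O'Dorney \cite{DO} recently found the limit of a fixed number of coordinates under the heat kernel measure based at the north pole of $S^{N-1}(\sqrt N)$. After recentering it is Gaussian, with variance $1-e^{-t}-te^{-t}$ along the pole and $1-e^{-t}$ in the other directions. Benaych-Georges \cite{BG} had proved a central limit theorem for finitely many linear functions of unitary Brownian motion. Gaussian limits of the classical groups in the metric measure sense are studied in \cite{CSUY}.

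\medskip

Here we answer the question for \emph{every} set of entries, at every fixed time and for Haar measure (Theorem~\ref{thm:main}). Draw an edge between $i$ and $j$ when the entry $(i,j)$ is observed. There are exactly two obstructions to the Gaussian limit. Closed walks of length four detect the orthogonality relations, and closed walks of length three detect the base point. Their numbers determine the total variation distance up to a constant factor.

Consequently, the largest possible number of Gaussian entries is $o(N^{3/2})$, far more than a block can hold (Corollary~\ref{cor:max}). To our knowledge this is new even for Haar measure. At finite time, a diagonal $p\times p$ block stops being Gaussian at $p\asymp N^{1/3}$, and an off-diagonal one at $p\asymp N^{1/2}$ (Corollary~\ref{cor:block}). The exponent $1/3$ is familiar from the comparison of Wishart and Gaussian matrices \cite{BDER,JL}. In that problem, Brennan, Bresler and Huang \cite{BBH} studied general sets of entries and gave conditions in terms of subgraph counts, including triangles and four-cycles.

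\medskip

In Section~\ref{sec:cum} we derive the limit and the two obstructions from a differential equation for the cumulants. The main work is the upper bound in Section~\ref{sec:upper}. We expand the Gaussian integration by parts formula until its remainder is a tensor of order four. At this order, H\"older's inequality for Schatten norms bounds the remainder by the four-cycle count, for every realization of the matrix. We then move all derivatives off the test function, with constants independent of the number of entries. Section~\ref{sec:lower} proves the lower bound, and the appendices prove two propositions used in Section~\ref{sec:upper}.

The expansion is a version of the iterated kernels of Nourdin and Peccati \cite{NP10}; see also Fathi \cite{Fathi}. The closest precedents for the method are the optimal fourth moment theorem \cite{NP15}, for one real variable in a fixed Wiener chaos, and the Fisher information bounds of \cite{NN}. The calculus of traces in Appendix~\ref{apd:trace} is in the spirit of \cite{Levy,DHK}.

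\subsection{Notations}
Let $N\ge5$. We give real $N\times N$ matrices the inner product $\langle A,B\rangle=\tr A^\T B$, for which the matrix units $\mathbf e_{ij}$ are an orthonormal basis. The Euclidean (Hilbert--Schmidt) norm of any vector, matrix or tensor is written $|\cdot|$. Schatten norms are written $\|\cdot\|_p$, so $\|\cdot\|_\infty$ is the operator norm.

The letter $\xi$ runs over the matrices $(\mathbf e_{ij}-\mathbf e_{ji})/\sqrt N$ with $i<j$. They act on functions on $SO(N)$ by $\xi f(O)=\frac d{dr}f(Oe^{r\xi})|_{r=0}$. Put
\[
\nabla f=(\xi f)_\xi,\qquad \Delta=\sum_\xi\xi^2,\qquad P_s=e^{s\Delta/2}.
\]
Let $O_t$ be the Brownian motion with generator $\frac12\Delta$ and $O_0=I$, and let $O_\infty$ be Haar distributed on $SO(N)$. With $a_N=1-1/N$, the recentered matrix is
\[
X_t=\sqrt N\,O_t-m(t,N)\,I,\qquad m(t,N)=\sqrt N\,e^{-a_Nt/2}.
\]
Let $G_t$ be the centered Gaussian array with
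\begin{equation}\label{eqn:G}
\E\,(G_t)_{ij}(G_t)_{i'j'}=(1-e^{-t})\,\delta_{ii'}\delta_{jj'}-te^{-t}\,\delta_{ij'}\delta_{ji'},
\end{equation}
where $e^{-t}=te^{-t}=0$ for $t=\infty$. The law of the first column of $X_t$ is the recentered spherical heat kernel measure of \cite{DO}, and that of the first column of $G_t$ is its limit.

A \emph{pattern} is a nonempty set $\Lambda\subset\{1,\dots,N\}^2$. Its indicator matrix is $M$. Its adjacency matrix is $S_{ij}=\max(M_{ij},M_{ji})$, so diagonal entries count as loops. Since $M\le S\le M+M^\T$ entrywise,
\begin{equation}\label{eqn:SM}
\|M\|_4^4\le\tr S^4\le16\|M\|_4^4.
\end{equation}

For laws with densities $p,q$, we write $\dTV=\frac12\int|p-q|$ and $\dH^2=\int(\sqrt p-\sqrt q)^2$. Thus $\dH^2/2\le\dTV\le\dH$. The positive constants $c,C,N_0$ may change from line to line and depend only on $t$.

\subsection{Statement of the Main Theorem and corollaries}
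Let $d_t(\Lambda)$ be the total variation distance between the laws of $((X_t)_{ij})_{(i,j)\in\Lambda}$ and $((G_t)_{ij})_{(i,j)\in\Lambda}$.

\begin{thm}\label{thm:main}
Fix $t\in(0,\infty]$, and define
\[
\omega_t(\Lambda)=\sqrt{\frac{\tr S^3}N}+\frac{\sqrt{\tr S^4}}N\quad(t<\infty),\qquad\quad
\omega_\infty(\Lambda)=\frac{\sqrt{\tr S^4}}N .
\]
There are $c,C>0$, depending only on $t$, such that for all $N\ge5$ and all patterns $\Lambda$,
\[
c\,\min\{1,\omega_t(\Lambda)\}\le d_t(\Lambda)\le C\,\omega_t(\Lambda)
\qquad\text{and}\qquad
1-d_t(\Lambda)\le\frac C{\omega_t(\Lambda)} .
\]
\end{thm}

The upper bound comes from a theorem on arbitrary projections. Let $\V$ be a nonzero subspace of matrices, with orthonormal basis $(A_\alpha)$ and orthogonal projection $\Pi$. Define
\[
\Phi=\sum_\alpha A_\alpha\otimes A_\alpha,\qquad \eps=\eps(\V)=\frac{\|\Phi\|_4^2}N .
\]
Here $\Phi$ acts on $\R^N\otimes\R^N$, or equivalently on matrices by $W\mapsto\sum_\alpha A_\alpha WA_\alpha^\T$. It does not depend on the basis. Put $F=\Pi X_t$. Let $\Sigma$ be the covariance of $F$, and let $\kappa_3,\kappa_4$ be its third and fourth cumulant tensors.

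\begin{thm}\label{thm:subspace}
Fix $t\in(0,\infty]$. For all $N\ge5$ and all nonzero subspaces $\V$,
\[
\dH\big(F,\,\mathcal N(0,\Sigma)\big)\le C\big(|\kappa_3|+\eps(\V)\big),
\]
where $C$ depends only on $t$.
\end{thm}

\begin{cor}[Largest number of Gaussian entries]\label{cor:max}
Fix $t\in(0,\infty]$, and let $1\le k_N\le N^2$ be integers. There are patterns $\Lambda_N$ of size $k_N$ with $d_t(\Lambda_N)\to0$ if and only if $k_N=o(N^{3/2})$. If $k_N/N^{3/2}\to\infty$, then $d_t(\Lambda_N)\to1$ for all patterns of size $k_N$.
\end{cor}

\begin{proof}
A pattern of size $k$ has $\|M\|_4\ge\|M\|_\infty\ge k/N$, so $\omega_t\ge k^2/N^3$. This gives the necessity and the last assertion.

Conversely, let $n=\lfloor N/2\rfloor$ and choose $k$ positions uniformly from $\{1,\dots,n\}\times\{n+1,\dots,2n\}$. The graph is bipartite, so $\tr S^3=0$. Also $\E\|M\|_4^4\le k+2k^2/n+k^4/n^4$, which is $o(N^2)$ when $k=o(N^{3/2})$. Hence some choice has $\omega_t\to0$.
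\end{proof}

\begin{cor}[Blocks]\label{cor:block}
Fix $0<t<\infty$. Let $\Lambda=J\times J'$, where $J$, $J'$ and $J\cap J'$ have $p$, $q$ and $r$ elements. Up to constants depending only on $t$,
\[
d_t(\Lambda)\asymp\min\Big\{1,\ \sqrt{\frac{pqr}N}+\frac{pq}N\Big\}.
\]
\end{cor}

\begin{proof}
We have $\|M\|_4^2=pq$. A closed walk of length three must visit $J\cap J'$, and its opposite edge joins $J$ to $J'$. Conversely, every triple in $(J\cap J')\times J\times J'$ is such a walk. So $pqr\le\tr S^3\le6pqr$.
\end{proof}

\begin{cor}[Projections of Haar matrices]\label{cor:haar}
Every orthogonal projection of rank $k$ of $\sqrt N\,O_\infty$ is within $Ck/N$ of a standard Gaussian in total variation, where $C$ is absolute.
\end{cor}

\begin{proof}
By invariance under signed permutations of the rows and of the columns, $\Sigma=I$ and $\kappa_3=0$. Moreover $\|\Phi\|_4^2\le\|\Phi\|_2^2=k$. Apply Theorem~\ref{thm:subspace}.
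\end{proof}

\begin{rem}
\begin{enumerate}[(1)]
\item For a block, $\omega_\infty\asymp pq/N$, which is the threshold of Theorem~\ref{thm:known}. The case $q=r=1$ of Corollary~\ref{cor:block} contains the weak convergence proved in \cite{DO}.
\item For the full diagonal, $d_\infty\asymp N^{-1/2}$, while $d_t$ stays bounded away from zero for each finite $t$.
\item Theorem~\ref{thm:subspace} holds from any base point $Q\in SO(N)$, since the motion is then $QO_t$ and $\eps(Q^\T\V)=\eps(\V)$. We claim a matching lower bound only in the setting of Theorem~\ref{thm:main}.
\end{enumerate}
\end{rem}

\section{A Derivation Using Cumulants}\label{sec:cum}

The Hermite expansion of the density of $F$ suggests that its distance to a Gaussian is of order $|\kappa_3|+|\kappa_4|$. In this section we estimate these tensors for a pattern. The suggestion itself is justified in Sections~\ref{sec:upper} and~\ref{sec:lower}.

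\subsection{The Laplacian and the linear functions}
For all matrices $W,W'$, direct summation gives
\begin{equation}\label{eqn:magic}
\sum_\xi\xi W\xi=\frac{W^\T-(\tr W)I}N,\qquad
\sum_\xi\tr(\xi W)\tr(\xi W')=\frac{\tr W^\T W'-\tr WW'}N .
\end{equation}
In particular $\sum_\xi|\xi W|^2=\sum_\xi|W\xi|^2=a_N|W|^2$.

Let $f_A(O)=\sqrt N\langle A,O\rangle$. Then $\Delta f_A=-a_Nf_A$, so $\E X_t=0$. For $A,B\in\V$,
\begin{equation}\label{eqn:Gamma}
\nabla f_A\cdot\nabla f_B=\langle A,\Gamma B\rangle,\qquad\text{where}\quad
\Gamma(O)B=B-\Pi(OB^\T O).
\end{equation}
The operator $\Gamma$ on $\V$ is symmetric, and $0\le\Gamma\le2$.

The metric in which the $\xi$ are orthonormal has Ricci curvature $(N-2)/(2N)\ge1/4$. By the Bakry--\'Emery theorem \cite[Sects.~4.7, 5.4, 5.5]{BGL}, the following hold with absolute constants for all $s\in(0,\infty]$:
\begin{equation}\label{eqn:BE}
\operatorname{Var}f(O_s)\le C\,\E|\nabla f(O_s)|^2,\qquad
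\PP\big(|h(O_s)-\E h(O_s)|>r\big)\le2e^{-cNr^2}.
\end{equation}
Here $f$ is smooth and $h$ is $1$-Lipschitz for the distance $|O-O'|$. In particular, the law of $F$ satisfies a Poincar\'e inequality with an absolute constant.

\begin{lem}\label{lem:cov}
For $s>0$ we have $\E\Gamma(O_s)\ge\frac12(1-e^{-s})$ and $P_s\Gamma\le\Gamma+2s$. Moreover $c\le\Sigma\le C$.
\end{lem}

\begin{proof}
Let $A\in\V$ be a unit vector, $Y=A^\T O$ and $g=\langle A,\Gamma A\rangle=1-\tr Y^2$. By \eqref{eqn:magic},
\[
\tfrac12\Delta g=1-\tfrac2N-a_Ng+\tfrac1N(\tr Y)^2 .
\]
Since $g\ge0$ and $(\tr Y)^2\le N$, we get $\frac12-g\le\frac12\Delta g\le2$. Integration in time gives the first two claims. The last follows from $\Sigma=\int_0^te^{-a_N(t-s)}\E\Gamma(O_s)\,ds$ if $t<\infty$, and from $\Sigma=I$ if $t=\infty$.
\end{proof}

\subsection{The equation for the cumulants}
Expand
\[
K(t,A)=\log\E\, e^{f_A(O_t)}=\sum_{n\ge1}N^{1-n/2}K_n(t,A)
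\]
near $A=0$, with $K_n$ homogeneous of degree $n$ in $A$.

\begin{lem}\label{lem:K}
Restrict $A$ to the upper left $4\times4$ corner. For $n\le4$ and $N\ge N_0$, the coefficients of $K_n$ are within $C/N$ of those of a polynomial $K_n^\infty$ independent of $N$, where
\begin{align*}
K_2^\infty&=\tfrac12\big[(1-e^{-t})|A|^2-te^{-t}\tr A^2\big],\\
K_3^\infty&=e^{-3t/2}\big[\tfrac12t^2\tr A^3-(e^t-1-t)\tr(A^2A^\T)\big].
\end{align*}
If $A^2=0$, then $K_4^\infty=-b_t\tr\big((A^\T A)^2\big)$, with $b_t=\frac12\int_0^te^{-2(t-s)}(1-e^{-s})^2\,ds>0$. For $t=\infty$ these formulas are read as limits, so that $b_\infty=1/4$.
\end{lem}

\begin{proof}
Write $\pt_{ij}=\pt/\pt A_{ij}$ and $\pt K=(\pt_{ij}K)$. The heat equation and \eqref{eqn:magic} give
\[
2\pt_tK=-a_N\langle A,\pt K\rangle+|A|^2-\frac1N\sum_{i,j,k,l}A_{ij}A_{kl}\big(\pt_{il}K\,\pt_{kj}K+\pt_{il}\pt_{kj}K\big).
\]
This equation is closed on the corner. The operator $\mathcal C=\sum A_{ij}A_{kl}\pt_{il}\pt_{kj}$ preserves degrees and, on the corner, does not depend on $N$. Comparing degrees,
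\[
2\pt_tK_n=-\Big(na_N+\frac{\mathcal C}N\Big)K_n+\delta_{n2}|A|^2-\sum_{p=1}^{n-1}\tr\big(A^\T\pt K_p\,A^\T\pt K_{n-p}\big),
\]
with $K_n(0,A)=\delta_{n1}\tr A$. This is a triangular system of fixed dimension, and its linear part is strictly stable for large $N$. By Duhamel's formula and induction on $n$, its solution is within $O(1/N)$, uniformly in time, of the solution for $N=\infty$.

For $N=\infty$ we find $K_1^\infty=e^{-t/2}\tr A$, and two further integrations give $K_2^\infty$ and $K_3^\infty$. If $A^2=0$, the terms $p=1,3$ in the equation for $K_4^\infty$ vanish, and $A^\T\pt K_2^\infty=(1-e^{-t})A^\T A$. This gives the last formula.
\end{proof}

The polynomial $K_2^\infty$ gives the covariance \eqref{eqn:G}. The law of $O_t$ is invariant under conjugation by permutation matrices, so the lemma applies to any four indices.

\subsection{Triangles and four-cycles}
Let $\V$ be spanned by the $\mathbf e_{ij}$ with $(i,j)\in\Lambda$. Let $\Sigma_G$ be the covariance of $\Pi G_t$. Its eigenvalues lie between $1-e^{-t}-te^{-t}>0$ and $2$.

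\begin{prop}\label{prop:count}
For $N\ge N_0$ and $\omega=\omega_t(\Lambda)$,
\[
|\kappa_3|+\eps\le C\omega,\qquad \omega\le C(|\kappa_3|+|\kappa_4|),\qquad|\Sigma-\Sigma_G|\le C\min\{1,\omega\}.
\]
\end{prop}

\begin{proof}
The operator $\Phi$ acts as $M$ on the diagonal matrices and vanishes on their orthogonal complement. Hence $\eps=\|M\|_4^2/N\le\omega$. Assume first that $t<\infty$. Let $k$ be the size of $\Lambda$, and let $\ell=\tr M\le\tr S^3$ be the number of loops.

\smallskip
\noindent$\bullet$ \emph{Third cumulants.} By conjugation with diagonal sign matrices, a joint cumulant of entries vanishes unless each index occurs an even number of times. Three such entries form a triangle, a loop with a double edge, or three loops.

At most $C\tr S^3$ of these configurations in $\Lambda$ are connected, and each has cumulant $O(N^{-1/2})$. A disconnected one contains a loop, so there are at most $C\ell N^2$ of those. Its monomial does not occur in $K_3^\infty$, so its cumulant is $O(N^{-3/2})$. Therefore $|\kappa_3|^2\le C\tr S^3/N$.

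Conversely, given a closed walk of length three, choose an entry of $\Lambda$ for each edge, using the same entry for a repeated edge. In $e^{3t/2}K_3^\infty$, the resulting monomial has coefficient
\[
\begin{array}{ll}
3t^2/2&\text{for a cyclically oriented triangle,}\\
-(e^t-1-t)&\text{for any other triangle, or a loop with a double edge,}\\
-(e^t-1-t-t^2/2)&\text{for a triple loop.}
\end{array}
\]
None of these is zero, and each monomial comes from at most six walks. So $|\kappa_3|^2\ge c\tr S^3/N$.

\smallskip
\noindent$\bullet$ \emph{Fourth cumulants.} The number $\|M\|_4^4$ counts the quadruples $(i,i',j,j')$ with $\{i,i'\}\times\{j,j'\}\subset\Lambda$. Suppose that $\{i,i'\}$ and $\{j,j'\}$ are disjoint. Matrices supported on this rectangle have square zero, so by Lemma~\ref{lem:K} the joint cumulant of the entries $ij,ij',i'j,i'j'$ has modulus at least $c/N$. If instead $i=j$, say, then $(i,j',i')$ is a closed walk. Hence
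\[
\|M\|_4^4\le CN^2|\kappa_4|^2+4\tr S^3 .
\]
Together with \eqref{eqn:SM}, these estimates prove the first two inequalities.

\smallskip
\noindent$\bullet$ \emph{Covariance.} The entries of $\Sigma-\Sigma_G$ are $O(1/N)$. By the parity rule, they vanish except at pairs of the forms $(ij,ij)$, $(ij,ji)$ and $(ii,jj)$. So $|\Sigma-\Sigma_G|\le C(\sqrt k+\ell)/N$. This suffices, since $k\le\min\{N^2,\tr S^4\}$ and $\ell\le\min\{N,\tr S^3\}$.

\smallskip
If $t=\infty$, then $\kappa_3=0$ and $\Sigma=\Sigma_G$. A signed permutation of the columns makes the two index sets of any quadruple disjoint, so $\|M\|_4^4\le CN^2|\kappa_4|^2$.
\end{proof}

\section{A Proof of the Upper Bound via Integration by Parts}\label{sec:upper}

We now prove Theorem~\ref{thm:subspace}. Since $\|\Phi\|_\infty\ge\langle I,\Phi I\rangle/N\ge1/N$, we always have $\eps\ge N^{-3}$. Since also $\dH\le\sqrt2$, we may assume in this section that $N\ge N_0$ and $\eps\le\eps_0$, where $\eps_0\le1$ is a small constant depending on $t$.

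\subsection{The derivative and the fourth-order kernel}
We use a derivative $D$, with values in a Hilbert space $\HH$, and its adjoint $\delta$. If $t=\infty$, we work on $SO(N)$ with Haar measure, and set $D=\nabla$ and $t_*=1$.

If $t<\infty$, write $dO_s=\sum_\xi O_s\xi\circ dB^\xi_s$ with independent Brownian motions $B^\xi$ on $[0,t]$. Let $D$ be the Malliavin derivative and set $t_*=t$. The increments $O_{r,r'}=O_r^\T O_{r'}$ satisfy
\begin{equation}\label{eqn:DO}
D_s^\xi O_{r,r'}=\mathbf 1_{\{r<s<r'\}}\,O_{r,s}\,\xi\,O_{s,r'} .
\end{equation}

In both cases, smooth vector-valued functions on $SO(N)$ satisfy
\begin{equation}\label{eqn:Dnabla}
|D^jf(O_t)|^2=t_*^j\,|\nabla^jf|^2(O_t).
\end{equation}
Indeed, for $s_1<\dots<s_j<t<\infty$, the derivative $D_{s_1}^{\xi_1}\cdots D_{s_j}^{\xi_j}f(O_t)$ equals $\xi_1'\cdots\xi_j'f(O_t)$, where $\xi_i'=O_{s_i,t}^\T\xi_iO_{s_i,t}$ again runs over an orthonormal basis.

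For random variables with values in a Hilbert space, put $\|u\|_{(j)}^2=\sum_{i\le j}\E|D^iu|^2$. Then
\begin{equation}\label{eqn:div}
\|\delta u\|_{(j)}\le C_j\|u\|_{(j+1)},
\end{equation}
with $C_j$ depending only on $j$. On Wiener space this is \cite[Prop.~1.5.7]{Nualart} with $p=2$, summed over components. For Haar measure, each $\xi$ commutes with $\Delta$. On the eigenspace of $-\Delta$ with eigenvalue $\nu$, the operator $D$ multiplies $L^2$ norms by $\sqrt\nu$, so $\delta$ has norm at most $\sqrt\nu$ there. This gives \eqref{eqn:div}.

The next two propositions are proved in Appendices~\ref{apd:trace} and~\ref{apd:chain}.

\begin{prop}\label{prop:kernel}
There are random tensors $T_n\in\V^{\otimes n}$ for $n\le4$, and $u_n\in\HH\otimes\V^{\otimes n}$ for $n\le3$, such that
\[
T_1=\sqrt N\,\Pi O_t,\qquad\delta u_n=T_n-\E T_n,\qquad T_{n+1}=\langle u_n,DF\rangle_\HH .
\]
Almost surely, $|D^jT_4|\le C\eps$ and $|D^ju_n|\le CN^2$ for $0\le j\le3$.
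\end{prop}

\begin{prop}\label{prop:chain}
With absolute constants, for all $s\in(0,\infty]$ and $r>0$,
\[
\PP\big(\|\Gamma(O_s)-\E\Gamma(O_s)\|_\infty>C\eps^{5/28}+r\big)\le2e^{-cNr^2}.
\]
\end{prop}

\subsection{Removing a derivative from the test function}

\begin{lem}\label{lem:ibp}
There is a smooth function $\chi$ of $O_t$, with values in $[0,1]$, having the following properties.
\begin{enumerate}[(i)]
\item We have $|D^j\chi|\le C$ for $j\le4$. Outside an event of probability at most $Ce^{-cN}$, $\chi=1$ and all its derivatives vanish.
\item Let $\KK$ be a Euclidean space, $1\le n\le7$ and $0\le j\le2$. For each $\KK\otimes\V$-valued $v$ with $\|v\|_{(j+1)}<\infty$, there is a $\KK$-valued $v'$ such that $\|v'\|_{(j)}\le C\|v\|_{(j+1)}$ and
\[
\E\big[\chi^n\,v\cdot\nabla\psi(F)\big]=\E\big[\chi^{n-1}v'\,\psi(F)\big]\qquad\text{for all }\psi\in C^\infty(\V).
\]
\end{enumerate}
The constants do not depend on $\KK$ or $\V$.
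\end{lem}

\begin{proof}
$\bullet$ \emph{Step 1: the cutoff.} Put $\lambda=\frac12(1-e^{-t})$ and $\tau=\lambda/16$. Let $\mathcal B\subset SO(N)$ be the set where the least eigenvalue of $\Gamma$ is below $\lambda/2$, and let $\varphi=P_\tau\mathbf 1_{\mathcal B}$. If $\eps_0$ is small, Lemma~\ref{lem:cov} and Proposition~\ref{prop:chain} give
\[
\E\varphi(O_t)=\PP(O_{t+\tau}\in\mathcal B)\le2e^{-cN}.
\]
Where $\varphi\le1/2$, we have $P_\tau\Gamma\ge\lambda/4$, and hence $\Gamma\ge\lambda/8$ by Lemma~\ref{lem:cov}.

For bounded vector-valued $f$, commutation of $\nabla$ with $P_r$ gives
\[
P_s|f|^2\ge\int_0^sP_r|\nabla P_{s-r}f|^2\,dr\ge s|\nabla P_sf|^2 .
\]
Using this $j$ times with $s=\tau/j$, we obtain $|\nabla^j\varphi|^2\le(j/\tau)^j$.

Let $\chi$ be a fixed smooth $[0,1]$-valued function of $\varphi(O_t)$, equal to $1$ for $\varphi\le1/8$ and to $0$ for $\varphi\ge1/4$. Then (i) follows from \eqref{eqn:Dnabla} and Markov's inequality. Define $\tilde\chi$ in the same way, with thresholds $1/4$ and $1/2$.

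\smallskip
\noindent$\bullet$ \emph{Step 2: a bounded right inverse.} Call a random operator $L\colon\KK_1\to\KK_2$ a \emph{multiplier} if $|D^j(Lx)|\le C|x|$ almost surely, for all $x\in\KK_1$ and $0\le j\le3$. By the Leibniz rule, products of multipliers are multipliers. Likewise $\|(I_\KK\otimes L)v\|_{(j)}\le C\|v\|_{(j)}$ for $j\le3$, because tensoring with an identity preserves operator norms.

For $j\ge1$, summing over one $\xi$ at a time with \eqref{eqn:magic} gives
\[
|\nabla^jf_A|^2\le2|A|^2,\qquad|\nabla^j(OA^\T O)|\le2^j|A| .
\]
By \eqref{eqn:Dnabla}, the maps $DF\colon A\mapsto Df_A(O_t)$ and $\Gamma(O_t)$ are multipliers. So is $\tilde\chi\,\Gamma^{-1}$, because $\Gamma\ge\lambda/8$ on the support of $\tilde\chi$ and $D\Gamma^{-1}=-(I_\HH\otimes\Gamma^{-1})(D\Gamma)\Gamma^{-1}$. Thus
\[
R=t_*^{-1}\,DF\circ(\tilde\chi\,\Gamma^{-1})\colon\V\to\HH
\]
is a multiplier. By \eqref{eqn:Gamma} and \eqref{eqn:Dnabla}, $\langle D\psi(F),RA\rangle_\HH=\tilde\chi\,\langle A,\nabla\psi(F)\rangle$.

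\smallskip
\noindent$\bullet$ \emph{Step 3.} Since $\chi\tilde\chi=\chi$, the left side in (ii) equals $\E[\psi(F)\,\delta(\chi^nRv)]$. Now $\delta(\chi^nRv)=\chi^{n-1}v'$, where
\[
v'=\chi\,\delta(Rv)-n\langle D\chi,Rv\rangle_\HH .
\]
Multiplication by $\chi$ and contraction with $D\chi$ are multipliers by (i). The bound on $v'$ follows from \eqref{eqn:div}.
\end{proof}

\subsection{Proof of the theorem on projections}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
Put $\eta=|\kappa_3|+\eps$. Let $w$ be a smooth function of $O_t$ and let $\psi\in C^\infty(\V)$. Below, $\psi$ and its derivatives are evaluated at $F$. By Proposition~\ref{prop:kernel} and duality,
\[
\E[w\psi\,T_n]=\E[w\psi]\,\E T_n+\E[w\,T_{n+1}\cdot\nabla\psi]+\E\big[\langle u_n,Dw\rangle_\HH\,\psi\big].
\]
Apply this with $n=1$ to $\psi$, with $n=2$ to the components of $\nabla\psi$, and with $n=3$ to those of $\nabla^2\psi$. Contracting all indices but the first, we obtain
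\begin{align}
\E[wF\psi]={}&\E T_2\cdot\E[w\nabla\psi]+\E T_3\cdot\E[w\nabla^2\psi]+\E[w\,T_4\cdot\nabla^3\psi]\notag\\
&+\sum_{j=0}^2\E\big[\langle u_{j+1},Dw\rangle_\HH\cdot\nabla^j\psi\big].\label{eqn:expansion}
\end{align}
Taking $w=1$ and $\psi$ linear shows that $\E T_2=\Sigma$. Taking $w=1$ and $\psi$ quadratic shows that the symmetrization of $\E T_3$ in its last two indices is $\kappa_3/2$. So $\E T_3$ may be replaced by $\kappa_3/2$ in \eqref{eqn:expansion}.

Now take $w=\chi^8$. Every term on the right except the first has the form $\E[\chi^7v\cdot\nabla^j\psi]$ with $j\le3$ and $\|v\|_{(3)}\le C\eta$. For the term containing $T_4$, this is Proposition~\ref{prop:kernel}. For those containing $Dw$, Lemma~\ref{lem:ibp}(i) gives $\|v\|_{(3)}\le CN^2e^{-cN}\le C\eps$. Applying Lemma~\ref{lem:ibp}(ii) at most three times to each term, we find a $\V$-valued $Z$, not depending on $\psi$, such that
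\begin{equation}\label{eqn:score}
\E\big[w(F\psi-\Sigma\nabla\psi)\big]=\E[\chi^4Z\psi],\qquad\E|Z|^2\le C\eta^2 .
\end{equation}

Let $\mu'$ be the law of $F$ under the probability measure $w\,d\PP/\E w$. Put $b(F)=\E[\chi^4Z\mid F]/\E[w\mid F]$, with $0/0=0$. Since $\E w\ge1/2$, the Cauchy--Schwarz inequality gives $\int|b|^2d\mu'\le C\eta^2$.

Equation \eqref{eqn:score} says that $\Sigma\nabla\mu'=(b-x)\mu'$ as distributions. A finite measure whose gradient is a finite measure has a density. So, with $\gamma=\mathcal N(0,\Sigma)$, we may write $\mu'=\rho\gamma$, and then $\Sigma\nabla\rho=b\rho$. The Gaussian Poincar\'e inequality for $\sqrt\rho$ and Lemma~\ref{lem:cov} give
\[
\dH(\mu',\gamma)^2\le2\operatorname{Var}_\gamma\sqrt\rho\le\frac12\int|\Sigma^{-1/2}b|^2\,d\mu'\le C\eta^2 .
\]
Finally, $\dH(F,\mu')^2\le2\dTV(F,\mu')\le Ce^{-cN}\le C\eps^2$.
\end{proof}

\section{A Proof of the Lower Bound using Hermite Polynomials}\label{sec:lower}

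\subsection{Polynomial tests}
Let $\mu$ be the law of $F$, and put $\theta=|\kappa_3|+|\kappa_4|$. We bound the moments of polynomials by iterating the Poincar\'e inequality, as in \cite{AW}.

\begin{lem}\label{lem:test}
Let $\gamma'=\mathcal N(0,\Sigma')$ on $\V$, where $c\le\Sigma'\le C$ and $|\Sigma-\Sigma'|\le C$. Then $1-\dTV(\mu,\gamma')\le C/\theta$. If $\theta\le\theta_0$, then also
\[
\theta^2\le C'\,\dTV(\mu,\gamma')\,\dH(\mu,\gamma'),
\]
where $C'$ depends only on $t$ and $\theta_0$.
\end{lem}

\begin{proof}
After a linear change of variables, $\gamma'$ is standard. This changes $\theta$ and the Poincar\'e constant of $\mu$ by bounded factors.

Define the Hermite tensors by $e^{z\cdot x-|z|^2/2}=\sum_n\langle H_n(x),z^{\otimes n}\rangle/n!$, and put $\beta_n=\int H_n\,d\mu$. Then $\beta_0=1$, $\beta_1=0$, $|\beta_2|\le C$, $\beta_3=\kappa_3$ and $|\beta_4-\kappa_4|\le3|\beta_2|^2$. Hence
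\[
\max_{2\le n\le4}|\beta_n|\ge c\theta .
\]
When $\beta_n\ne0$, the polynomial $h_n=\langle\beta_n,H_n\rangle/|\beta_n|$ has mean $|\beta_n|$ under $\mu$ and mean zero under $\gamma'$.

For a centered vector-valued $f$, apply the Poincar\'e inequality to the components of $f$ and to $|f|^2$. This gives $\|f\|_{L^4}\le C\|\nabla f\|_{L^4}$. Iterate this, and use $|\int\nabla^ih_n\,d\mu|\le n!\,|\beta_{n-i}|$. We obtain
\[
\big\|h_n-|\beta_n|\big\|_{L^4(\mu)}\le C\quad(n=2,3),\qquad
\big\|h_4-|\beta_4|\big\|_{L^4(\mu)}\le C(1+|\beta_3|).
\]
In the same way, $\|h_n\|_{L^4(\gamma')}\le C$.

For the first claim we may assume that $\theta$ is large. If $|\beta_3|\ge\sqrt\theta$, take $n=3$. Otherwise $|\beta_4|\ge c\theta$, and we take $n=4$. By Chebyshev's inequality, the set $\{h_n>|\beta_n|/2\}$ has $\mu$-measure at least $1-C/\theta$ and $\gamma'$-measure at most $C/\theta$.

For the second claim, choose $n\in\{2,3,4\}$ with $|\beta_n|\ge c\theta$. Then $h_n$ is bounded in $L^4(\mu+\gamma')$ by a constant depending on $t$ and $\theta_0$. Splitting at $|h_n|=L$ and using the Cauchy--Schwarz inequality,
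\begin{align*}
c\theta\le\int h_n\,d(\mu-\gamma')
&\le2L\,\dTV+\dH\Big(2\int_{|h_n|>L}h_n^2\,d(\mu+\gamma')\Big)^{1/2}\\
&\le2L\,\dTV+C'\dH/L .
\end{align*}
Optimizing over $L>0$ finishes the proof.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are finitely many patterns with $N<N_0$. For each of them $\omega_t>0$, and $d_t>0$ because $F$ is bounded while $\Pi G_t$ is not. These cases are absorbed in the constants.

Let $N\ge N_0$, $\omega=\omega_t(\Lambda)$ and $\gamma'=\mathcal N(0,\Sigma_G)$. Both $\Sigma$ and $\Sigma_G$ lie between $c$ and $C$. The formula for the relative entropy of two Gaussians therefore gives $\dH(\mathcal N(0,\Sigma),\gamma')\le C|\Sigma-\Sigma_G|$. By Theorem~\ref{thm:subspace} and Proposition~\ref{prop:count},
\begin{equation}\label{eqn:final}
d_t(\Lambda)\le\dH(\mu,\gamma')\le C\omega\le C\theta .
\end{equation}
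This contains the upper bound.

Proposition~\ref{prop:count} also shows that Lemma~\ref{lem:test} applies. It gives $1-d_t(\Lambda)\le C/\theta\le C/\omega$. In particular $d_t(\Lambda)\ge1/2$ once $\theta$ exceeds some $\theta_0=\theta_0(t)$. If $\theta\le\theta_0$, the lemma and \eqref{eqn:final} give $\theta^2\le C\theta\,d_t(\Lambda)$, so $d_t(\Lambda)\ge c\theta\ge c\omega$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:kernel}}\label{apd:trace}

Write $\ntr=N^{-1}\tr$. A \emph{monomial of order $n$} is a random multilinear form on $\V$ of the shape
\[
T(B_1,\dots,B_n)=N^{2-n/2}\,\ntr(W_1)\cdots\ntr(W_p).
\]
The $W_i$ are words in the letters $B_1,\dots,B_n$, in increments $O_{r,r'}$, and in the transposes of both. Each of $B_1,\dots,B_n$ occurs exactly once in total, transposed or not. When $t=\infty$, the only increment is $O=O_\infty$. The \emph{length} of $T$ is the number of letters that are increments or their transposes.

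A tensor is \emph{admissible} if it is an integral of monomials of length at most $C$ against a deterministic signed measure of total variation at most $C$. For example, $T_1(B)=N^{3/2}\ntr(B^\T O_t)$ is a monomial of order one.

\begin{lem}\label{lem:holder}
If $T$ is admissible of order $n\le4$, then almost surely
\[
|D^jT|\le CN^{2-n/2}\eps^{n/4}\qquad(0\le j\le4).
\]
\end{lem}

\begin{proof}
It suffices to treat a monomial, with the times of the $j$ derivatives fixed. By \eqref{eqn:DO}, or by the definition of $\nabla$, the derivative is a sum of boundedly many terms. In each term, every one of $\pm\xi_1,\dots,\pm\xi_j$ is inserted once into the words.

Square such a term. Sum over $\xi_1,\dots,\xi_j$, and over $B_1,\dots,B_n$ in the basis $(A_\alpha)$. Each index occurs in only one trace, so the sum factorizes over the traces. In each factor, use
\[
\ntr(W)^2=N^{-2}\tr(W\otimes W).
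\]
After summation, each letter $B_i$ or $B_i^\T$ becomes $\Phi$ or $\Phi^\T$, and each increment becomes an orthogonal operator. Each $\xi_i$ becomes $\sum_\xi\xi\otimes\xi$. By \eqref{eqn:magic}, this is the map $W\mapsto((\tr W)I-W^\T)/N$, whose norm is at most one.

Apply H\"older's inequality for the normalized trace on $\R^N\otimes\R^N$. A factor containing $l\le4$ of the letters $B_i$ is at most
\[
\big(N^{-2}\|\Phi\|_4^4\big)^{l/4}=\eps^{l/2}.
\]
The values of $l$ add up to $n$, so the squared norm of the term is at most $N^{4-n}\eps^{n/2}$.
\end{proof}

In terms of normalized traces, \eqref{eqn:magic} reads
\begin{align}
\sum_\xi\ntr(\xi W\xi W')&=-\ntr W\,\ntr W'+N^{-1}\ntr(W^\T W'),\label{eqn:cut}\\
\sum_\xi\ntr(\xi W)\,\ntr(\xi W')&=N^{-2}\big(\ntr(W^\T W')-\ntr(WW')\big).\label{eqn:join}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
We construct $u_n$ inductively so that $T_{n+1}$ is admissible. The bound on $T_4$ is then the case $n=4$ of Lemma~\ref{lem:holder}. Each $u_n$ will be built from monomials of order $n$ by inserting one $\xi$, so the proof of that lemma also gives $|D^ju_n|\le CN^2$. By linearity, it suffices to carry out the construction for a monomial $T$ of order $n\le3$.

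\smallskip
\noindent$\bullet$ \emph{The case $t<\infty$.} Let $(\mathcal F_s)$ be the Brownian filtration and put $u_s^\xi=\E[D_s^\xi T\mid\mathcal F_s]$. The Clark--Ocone formula \cite[Prop.~1.3.14]{Nualart} says that $\delta u=T-\E T$.

Fix $s$, and cut $[0,t]$ at $s$ and at the endpoints of all increments in $T$. Then $T$ is a monomial of bounded length $L$ in the independent increments $U_1,U_2,\dots$ over the pieces. For almost every $s$, $D_s^\xi$ acts as the vector field $\xi$ in the variable $U_b$ whose piece ends at $s$. Conditioning on $\mathcal F_s$ applies $P_r$ in each later variable, where $r$ is the duration of its piece, and then sets that variable equal to $I$.

By \eqref{eqn:cut} and \eqref{eqn:join}, the Laplacian in one variable maps a monomial of length at most $L$ to a combination of such monomials, with absolute coefficients summing to at most $2L^2$. The corresponding sum for $P_r$ is at most $e^{rL^2}$. Hence $u_s^\xi$ is the derivative along $\xi$, in $U_b$, of an admissible tensor. In each of its terms, $\xi$ occurs in a single factor $\pm\ntr(\xi W)$.

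On the other hand,
\[
D_s^\xi f_B(O_t)=N^{3/2}\,\ntr\big(\xi\,O_{s,t}B^\T O_s\big).
\]
By \eqref{eqn:join}, summing the product over $\xi$ merges the two traces and contributes a factor $N^{-1/2}$. This is exactly the normalization for order $n+1$. Integrating over $s$ shows that $\langle u,DF\rangle_\HH$ is admissible.

\smallskip
\noindent$\bullet$ \emph{The case $t=\infty$.} We use only monomials whose words are nonempty words in $Y_i=B_i^\T O$ and $Y_i^\T$, taken up to cyclic rotation. There are boundedly many of order at most four. The field $\xi$ replaces $Y_i$ by $Y_i\xi$ and $Y_i^\T$ by $-\xi Y_i^\T$.

Let $q$ be the number of cyclically adjacent pairs $Y_iY_j^\T$ in $T$. These are the only pairs of distinct letters for which one of the words in \eqref{eqn:cut} is empty. Therefore
\[
-\Delta T=(n-2q)\,T+(\text{monomials with more traces})+O(1/N).
\]
The middle coefficients do not depend on $N$, and the last term is a combination of monomials with coefficients $O(1/N)$.

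We have $n-2q\ge1$ unless $T$ is the constant $\langle B_1,B_2\rangle$. So, modulo constants, $-\Delta$ is represented by a fixed invertible triangular matrix plus $O(1/N)$. For $N\ge N_0$, there is thus a combination $T'$ of these monomials, with bounded coefficients, such that $-\Delta T'=T-\E T$. Take $u=\nabla T'$. As before, \eqref{eqn:join} shows that $\langle u,DF\rangle_\HH$ is a combination of such monomials of order $n+1$, with bounded coefficients.
\end{proof}

\section{Proof of Proposition~\ref{prop:chain}}\label{apd:chain}

All constants in this appendix are absolute. Let $\mathcal U$ be the Euclidean unit ball of $\V$. Let $\mathcal H_p(r)$ be the logarithm of the least number of $\|\cdot\|_p$-balls of radius $r$ needed to cover $\mathcal U$. Put $b=\eps^{1/4}$.

\smallskip
\noindent$\bullet$ \emph{Step 1: covering in the Schatten $4$-norm.} Let $G$ be a standard Gaussian vector in $\V$. By Wick's formula,
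\[
\E\|G\|_4^4=|\Phi I|^2+|\Phi^\T I|^2+\sum_{\alpha,\alpha'}\tr\big((A_\alpha A_{\alpha'}^\T)^2\big).
\]
The last sum is at most $\sum|A_\alpha A_{\alpha'}^\T|^2=|\Phi^\T I|^2$. So $\E\|G\|_4^4\le3N\|\Phi\|_\infty^2\le3\eps N^2$.

The dual Sudakov inequality \cite[Sect.~3.3]{LT} states that, for any norm, the Euclidean unit ball is covered by at most $\exp(C(\E\|G\|)^2/r^2)$ balls of radius $r$. Hence
\begin{equation}\label{eqn:sudakov}
\mathcal H_\infty(r)\le\mathcal H_4(r)\le CN(b/r)^2 .
\end{equation}

\smallskip
\noindent$\bullet$ \emph{Step 2: covering in the operator norm.} Let $0<\sigma\le1$ and $\|W\|_4\le1$. Discarding the singular values below $\sigma$ leaves a sum of at most $\sigma^{-4}$ matrices $xy^\T$ with $|x|,|y|\le1$. Approximate each $x$ and $y$ within $\sigma^5/2$, using a net of the unit ball of $\R^N$. This covers the unit ball of $\|\cdot\|_4$ by at most $\exp(CN\sigma^{-5})$ operator norm balls of radius $2\sigma$. Combined with \eqref{eqn:sudakov}, it gives
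\[
\mathcal H_\infty(r)\le CN\big((b\sigma/r)^2+\sigma^{-5}\big).
\]
For $r\le b$ take $\sigma=(r/b)^{2/7}$, and for $r>b$ use \eqref{eqn:sudakov}. In both cases,
\[
\mathcal H_\infty(r)\le CN(b/r)^{10/7}.
\]

\smallskip
\noindent$\bullet$ \emph{Step 3: chaining.} For $A,B\in\mathcal U$,
\[
\langle B,\Gamma B\rangle-\langle A,\Gamma A\rangle=\tr\big((A-B)^\T O(A+B)^\T O\big).
\]
As a function of $O$, this is Lipschitz with constant $4\|A-B\|_\infty$. By \eqref{eqn:BE}, the centered process $A\mapsto\langle A,(\Gamma(O_s)-\E\Gamma(O_s))A\rangle$ has sub-Gaussian increments for the metric $CN^{-1/2}\|A-B\|_\infty$. It vanishes at $A=0$. Dudley's entropy bound \cite[Ch.~11]{LT} therefore gives
\[
\E\|\Gamma(O_s)-\E\Gamma(O_s)\|_\infty\le\frac C{\sqrt N}\int_0^2\sqrt{\mathcal H_\infty(r)}\,dr\le Cb^{5/7}=C\eps^{5/28}.
\]
The function $O\mapsto\|\Gamma(O)-\E\Gamma(O_s)\|_\infty$ is $2$-Lipschitz, so \eqref{eqn:BE} completes the proof.\qed

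\begin{thebibliography}{99}

\bibitem{AW} R.~Adamczak and P.~Wolff, Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order, \emph{Probab. Theory Related Fields} 162 (2015).

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BG} F.~Benaych-Georges, Central limit theorems for the Brownian motion on large unitary groups, \emph{Bull. Soc. Math. France} 139 (2011).

\bibitem{BBH} M.~Brennan, G.~Bresler and B.~Huang, De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions, arXiv preprint, 2021.

\bibitem{BDER} S.~Bubeck, J.~Ding, R.~Eldan and M.~R\'acz, Testing for high-dimensional geometry in random graphs, \emph{Random Structures Algorithms} 49 (2016).

\bibitem{CSUY} S.~L.~Cacciatori, T.~Shioya, P.~Ursino and S.~Yokota, Gaussian pyramid limits of high-dimensional classical groups, arXiv:2612.03419.

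\bibitem{CM} S.~Chatterjee and E.~Meckes, Multivariate normal approximation using exchangeable pairs, \emph{ALEA} 4 (2008).

\bibitem{DEL} P.~Diaconis, M.~Eaton and S.~Lauritzen, Finite de Finetti theorems in linear models and multivariate analysis, \emph{Scand. J. Statist.} 19 (1992).

\bibitem{DF} P.~Diaconis and D.~Freedman, A dozen de Finetti-style results in search of a theory, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23 (1987).

\bibitem{DO} M.-L.~Doan and E.~O'Dorney, An explicit formula for the limit of the heat kernel measures on the spheres embedded in $\R^\infty$, arXiv preprint, 2025.

\bibitem{DHK} B.~Driver, B.~Hall and T.~Kemp, The large-$N$ limit of the Segal--Bargmann transform on $\mathbb U_N$, \emph{J. Funct. Anal.} 265 (2013).

\bibitem{Fathi} M.~Fathi, Higher-order Stein kernels for Gaussian approximation, \emph{Studia Math.} 256 (2021).

\bibitem{Jiang} T.~Jiang, How many entries of a typical orthogonal matrix can be approximated by independent normals?, \emph{Ann. Probab.} 34 (2006).

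\bibitem{JL} T.~Jiang and D.~Li, Approximation of rectangular beta-Laguerre ensembles and large deviations, \emph{J. Theoret. Probab.} 28 (2015).

\bibitem{JM} T.~Jiang and Y.~Ma, Distances between random orthogonal matrices and independent normals, \emph{Trans. Amer. Math. Soc.} 372 (2019).

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{Levy} T.~L\'evy, Schur--Weyl duality and the heat kernel measure on the unitary group, \emph{Adv. Math.} 218 (2008).

\bibitem{NN} I.~Nourdin and D.~Nualart, Fisher information and the fourth moment theorem, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52 (2016).

\bibitem{NP10} I.~Nourdin and G.~Peccati, Cumulants on the Wiener space, \emph{J. Funct. Anal.} 258 (2010).

\bibitem{NP15} I.~Nourdin and G.~Peccati, The optimal fourth moment theorem, \emph{Proc. Amer. Math. Soc.} 143 (2015).

\bibitem{Nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

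\bibitem{Stewart} K.~Stewart, Total variation approximation of random orthogonal matrices by Gaussian matrices, \emph{J. Theoret. Probab.} 33 (2020).

\end{thebibliography}
\end{document}
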